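\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\na}{\mathrm{na}}

\title{Continuity of Lyapunov exponents at singular matrices and the unstable regime of Hill's equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider an i.i.d. product of finitely many $d\times d$ matrices, singular or not, chosen with fixed probabilities. We prove that its Lyapunov exponents are continuous under perturbations of size $\varepsilon$ whose inverses are bounded by a power of $1/\varepsilon$. No bound growing faster than all powers suffices. We also treat meromorphic families of random matrices which, with their inverses, are bounded by a fixed power of $1/|t|$. The top exponent minus its non-Archimedean leading term then has a limit in $[-\infty,\infty)$ at the pole, which answers a question of Dujardin and Favre for these families. If such a family is strongly irreducible and tends to rank one matrices satisfying a second moment condition, then the variance in the central limit theorem (CLT) also converges. The main tool is a Harnack inequality for Lyapunov exponents.
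\end{abstract}

\noindent\textbf{Keywords:} Lyapunov exponent; singular random matrices; Harnack inequality; central limit theorem; Hill's equation.

\smallskip
\noindent\textbf{AMS MSC 2010:} Primary 37H15, 60B20; Secondary 31A05, 34F05, 60F05.

\section{Introduction}

\subsection{Random Hill's equation}

Adams, Bloch, and Lagarias \cite{AB,ABL} studied a Hill's equation whose frequency and forcing strength are resampled independently in every period. Its solutions are propagated across the $j$th period by a matrix of determinant one,
\begin{equation}\label{eq:hill}
M_j=h_j\begin{bmatrix}1& x_j(1-h_j^{-2})\\ 1/x_j&1\end{bmatrix},
\end{equation}
where the pairs $(h_j,x_j)$ are i.i.d. In the unstable regime $|h_j|\gg1$, one customarily discards the term $h_j^{-2}$. What remains has rank one, and the resulting model can be solved exactly.

\begin{prop}\label{prop:MP}
\emph{Mariano--Panzo \cite{MP}, extending \cite{ABL}}\\
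Let $x_j$ be i.i.d. nonzero real random variables with $\E\big|\log|x_1|\big|<\infty$, and put $\eta_j=\log|1+x_{j+1}/x_j|$. The product of the matrices $\left[\begin{smallmatrix}1&x_j\\1/x_j&1\end{smallmatrix}\right]$ has Lyapunov exponent $\E\eta_1$. If $\E\eta_1^2<\infty$, then the logarithm of its norm satisfies a CLT with variance $\Var\eta_1+2\Cov(\eta_1,\eta_2)$.
\end{prop}

These formulas describe Hill's equation only if they are the limits of the corresponding quantities for \eqref{eq:hill}. For positive $x_j$, the correction to the growth rate is estimated in \cite{AB}. When both signs occur, the factor $1+x_{j+1}/x_j$ can be much smaller than the discarded term, so the approximation is not obviously valid. This raises a general question: when does a product of singular matrices govern the products of nearby invertible ones?

\subsection{Lyapunov exponents near singular matrices}

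Let $Y_1,Y_2,\dots$ be independent copies of a bounded random complex $d\times d$ matrix $Y$, and let $\|\cdot\|$ be the Euclidean operator norm. Write
\[
S_n=Y_n\cdots Y_1,\qquad D_n=\E\log\|S_n\|,\qquad \lambda=\lim_{n\to\infty}\frac{D_n}{n}\in[-\infty,\infty).
\]
By \cite{FK}, $\lambda$ is also the almost sure limit of $\frac1n\log\|S_n\|$. The exponents $\lambda=\lambda_1\ge\dots\ge\lambda_d$ are defined by letting $\lambda_1+\dots+\lambda_j$ be the top exponent of $\wedge^jY$, with $\lambda_j=-\infty$ when this is $-\infty$.

For invertible matrices, the exponents depend continuously on the distribution. This is due to Bocker and Viana \cite{BV} for $d=2$ and to Avila, Eskin, and Viana \cite{AEV} in general; see \cite{Bar,BSTV} for recent quantitative results. Continuity fails for singular matrices. As observed in \cite{AEV}, if $Y$ is equally likely to be $\operatorname{diag}(1,0)$ or the rotation $R_\theta$, then
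\begin{equation}\label{eq:rotation}
\lambda=\sum_{k\ge1}2^{-k-2}\log|\cos k\theta|,
\end{equation}
which is finite for almost every $\theta$ and equals $-\infty$ on a dense set. Duarte, Dur\~aes, Graxinha, and Klein \cite{DDGK} study such discontinuities for $d=2$, while Duarte and Freijo \cite{DFr} obtain continuity within a class of cocycles of constant rank. The passage from the singular model to \eqref{eq:hill} is of a different kind, since it raises the rank.

A related problem concerns families $Y(t)$ with a pole at $t=0$, such as Schr\"odinger cocycles at large coupling \cite{ACS}. For families in $\mathrm{SL}(2,\C)$, Dujardin and Favre \cite{DF} proved that $\lambda(t)/\log(1/|t|)$ converges to a non-Archimedean exponent $\lambda_{\na}$. They asked for an estimate of the error $\lambda(t)-\lambda_{\na}\log(1/|t|)$ and for an extension to higher dimensions.

\subsection{CLT near singular matrices}

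The CLT for invertible products goes back to Le Page \cite{LP}, and Benoist and Quint \cite{BQ} proved it under a second moment. For singular $2\times2$ products, see \cite{MP,BGMNV,DDGK}. These results concern one distribution at a time, and they do not say whether the variance is stable when the rank changes.

Section \ref{sec:main} contains our theorems. Section \ref{sec:prelim} develops the Harnack inequality on which the first two rest, and Section \ref{sec:proofs} completes the proofs. In Section \ref{sec:examples} we return to Hill's equation and also treat the Anderson--Bernoulli model.

\section{Main results}\label{sec:main}

We prove three things.
\begin{enumerate}
\item For finitely many matrices with fixed probabilities, all exponents are continuous at singular matrices within a sharp approach region (Theorem \ref{thm:cont} and Proposition \ref{prop:sharp}).
\item For meromorphic families with uniformly bounded poles, the error term of Dujardin and Favre has a limit, possibly $-\infty$ (Theorem \ref{thm:mero}).
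\item For strongly irreducible families with a rank one limit, the variance converges under the analogue of the second moment condition in Proposition \ref{prop:MP} (Theorem \ref{thm:var}).
\end{enumerate}

Fix positive probabilities $p_1,\dots,p_N$. For a tuple $\bA=(A_1,\dots,A_N)$ of complex $d\times d$ matrices, let $\lambda_j(\bA)$ be the exponents obtained when $Y=A_i$ with probability $p_i$. Put $\|\bA\|=\max_i\|A_i\|$ and $\|\bA^{-1}\|=\max_i\|A_i^{-1}\|$.

\begin{thm}\label{thm:cont}
Let $\bA$ be any tuple. Suppose that $\bB_n$ are tuples of invertible matrices such that
\begin{equation}\label{eq:region}
\|\bB_n-\bA\|\le\varepsilon_n\quad\text{and}\quad\|\bB_n^{-1}\|\le\varepsilon_n^{-m}
\end{equation}
for some $\varepsilon_n\to0$ and some fixed $m>0$. Then $\lambda_j(\bB_n)\to\lambda_j(\bA)$ in $[-\infty,\infty)$ for every $1\le j\le d$.
\end{thm}

\begin{rem}
Nothing is assumed about irreducibility, gaps between exponents, or the ranks of the $A_i$. If the $A_i$ are invertible, then every sequence tending to $\bA$ eventually satisfies \eqref{eq:region}. We thus recover the theorem of \cite{AEV} for finite support and fixed probabilities, and our proof does not use that theorem.
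\end{rem}

In \eqref{eq:hill}, the discarded term and the determinant of the bracketed matrix are both of order $h_j^{-2}$. Condition \eqref{eq:region} abstracts this feature, and it cannot be relaxed.

\begin{prop}\label{prop:sharp}
Let $\varphi:(0,1)\to(0,1)$ satisfy $\varphi(\varepsilon)=o(\varepsilon^m)$ as $\varepsilon\to0$ for every $m$. For $d=N=2$ and equal probabilities, there are real pairs $\bA,\bB_n$ and numbers $\varepsilon_n\to0$ with $\|\bB_n-\bA\|\le\varepsilon_n$ and $\|\bB_n^{-1}\|\le1/\varphi(\varepsilon_n)$, such that $\lambda(\bA)>-\infty$ but $\lambda(\bB_n)\to-\infty$.
\end{prop}

Our other results allow infinitely many values. By a \emph{meromorphic family} we mean a random holomorphic map $Y$ from $\{0<|t|<1\}$ to $\mathrm{GL}(d,\C)$ such that
\begin{equation}\label{eq:bounded}
\|Y(t)\|,\ \|Y(t)^{-1}\|\le C_0|t|^{-m}
\end{equation}
for deterministic $C_0$ and $m$. For a nonzero meromorphic matrix $F$, let $\ell(F)$ be the least integer such that $t^{\ell(F)}F(t)$ is bounded near $0$. Set
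\[
T=\log\frac1{|t|},\qquad\lambda_{\na}=\lim_{n\to\infty}\frac1n\E\,\ell(S_n).
\]

\begin{thm}\label{thm:mero}
Let $\lambda(t)$ be the top exponent of a meromorphic family.
\begin{enumerate}[label=\emph{\roman*.}]
\item As $t\to0$, the function $\lambda(t)-\lambda_{\na}T$ has a limit in $[-\infty,\infty)$.
\item If $\|Y(t)\|\le C_0$, then $\lambda(t)$ converges to the exponent $\lambda(0)\in[-\infty,\infty)$ of the possibly singular matrix $Y(0)$.
\end{enumerate}
\end{thm}

\begin{rem}
The limit in part i can be $-\infty$; see Example \ref{ex:anderson}. Exterior powers give the same statements for $\lambda_1+\dots+\lambda_j$. Condition \eqref{eq:bounded} covers all finitely supported measures in the setting of \cite{DF}, but not the unbounded ones that are also allowed there.
\end{rem}

Let $\K_0$ be the field of convergent Puiseux series, which is algebraically closed. A meromorphic family is \emph{strongly irreducible} if $Y$ does not almost surely permute any nonempty finite set of proper nonzero subspaces of $\K_0^d$.

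\begin{thm}\label{thm:var}
For a strongly irreducible meromorphic family and all small $t\ne0$, there is $\sigma(t)\ge0$ such that
\[
\frac1{\sqrt n}\big(\log\|S_n(t)\|-n\lambda(t)\big)\stackrel{\mathcal L}{\to}N\big(0,\sigma^2(t)\big).
\]
Suppose also that $\|Y(t)\|\le C_0$ and that $Y_j(0)=a_jb_j$ has rank one, where $a_j$ is a column and $b_j$ is a unit row. If $\xi_j=\log|b_{j+1}a_j|$ satisfies $\E\xi_1^2<\infty$, then
\[
\lim_{t\to0}\sigma^2(t)=\Var\xi_1+2\Cov(\xi_1,\xi_2).
\]
\end{thm}

\section{Preliminary results}\label{sec:prelim}

\subsection{Subharmonicity and the defect}

Suppose that $Y$ depends holomorphically on a parameter and is locally bounded by deterministic constants. Then $2^{-j}D_{2^j}$ decreases to $\lambda$, so $\lambda$ is plurisubharmonic or identically $-\infty$; compare \cite{CS}. In particular, $\lambda$ is upper semicontinuous.

We use three facts from \cite{Ran}. A subharmonic function on a punctured disc that is bounded above extends subharmonically to the center. The value of a subharmonic function at a point is its upper limit along punctured neighborhoods of that point. Finally, let $\langle u\rangle_\rho$ denote the mean of $u$ on the circle $|z-t|=\rho$, with $\langle u\rangle_0=u(t)$, and let $\mu$ be the Riesz measure of $u$. Then
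\begin{equation}\label{eq:jensen}
\langle u\rangle_\rho-\langle u\rangle_{\rho'}=\int_{\rho'}^{\rho}\mu\{|z-t|\le x\}\,\frac{dx}{x},\qquad0\le\rho'<\rho.
\end{equation}

For invertible $Y$, let $\mathcal F_k=\sigma(Y_1,\dots,Y_k)$ and
\[
J_{k,n}=\log\|Y_{k+n}\cdots Y_{k+1}\|+\log\|S_k\|-\log\|S_{k+n}\|\ge0.
\]
Given $s\ge1$, we say that $Y$ has \emph{defect at most} $s$ if $\|Y^{\pm1}\|\le e^s$ and $\E[J_{k,n}^2\mid\mathcal F_k]\le s^2$ for all $k,n\ge0$. Bounds of this type are the deviation inequalities of Mathieu and Sisto \cite{MS}; see also \cite{BQ,Pen}. They make $D_n-s$ superadditive, and hence
\begin{equation}\label{eq:additive}
n\lambda\le D_n\le n\lambda+s.
\end{equation}
We will need to know how $s$ grows as the matrices degenerate.

\subsection{Reduction to block systems}

In this section $\K$ is an algebraically closed field. Our random elements of $\K$ will either take finitely many values or be Puiseux series with random coefficients and a fixed denominator. In both cases, polynomial equations define events. The first lemma is a variant of a classical argument of Furstenberg \cite{Fur}.

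\begin{lem}\label{lem:escape}
Let $g_1,g_2,\dots$ be i.i.d. elements of a linear algebraic group $H$ over $\K$, and suppose that no proper closed subgroup contains $g_1$ almost surely. If $Z\subset H$ is closed and $\dim Z<\dim H$, then
\[
a_k(Z):=\frac1k\sum_{i=1}^k\PP(g_i\cdots g_1\in Z)\to0.
\]
\end{lem}

\begin{proof}
We use induction on $\dim Z$, starting from the empty set, and may assume that $Z$ is irreducible. Let $R,g,g'$ be independent. Here $R$ is distributed as the walk at a uniform time in $\{1,\dots,k\}$, and $g,g'$ as the walk at a uniform time in $\{1,\dots,j\}$. Then $|\PP(gR\in Z)-a_k(Z)|\le j/k$. Conditioning on $R$ and using the Cauchy--Schwarz inequality gives
\[
\PP(gR\in Z)^2\le\PP\big(R\in g^{-1}Z\cap g'^{-1}Z\big).
\]
The intersection has smaller dimension unless $g^{-1}Z=g'^{-1}Z$. By induction and dominated convergence,
\[
\limsup_{k\to\infty}a_k(Z)^2\le\PP(g^{-1}Z=g'^{-1}Z)=\Big\|\frac1j\sum_{i=1}^j\Pi^i\delta_Z\Big\|^2_{\ell^2(\mathcal X)}.
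\]
Here $\mathcal X$ is the set of left translates of $Z$, and $\Pi$ is the contraction $\Pi\phi(Z')=\E\phi(g_1Z')$ of $\ell^2(\mathcal X)$.

By the mean ergodic theorem, the averages converge as $j\to\infty$ to some $\phi\ge0$ with $\Pi\phi=\phi$. If $\phi\ne0$, it attains its maximum on a finite nonempty set of translates, which $g_1$ permutes almost surely. The stabilizer of this set is a closed subgroup, so it is $H$. The union of these translates is then all of $H$, contrary to $\dim Z<\dim H$. Hence $\phi=0$.
\end{proof}

A \emph{block system} consists of a random permutation $\gamma$ of $\{1,\dots,q\}$ and random invertible $r\times r$ matrices $Y^{[1]},\dots,Y^{[q]}$. Given independent copies of the system and a starting index $i_0=i$, put
\[
i_n=\gamma_n(i_{n-1}),\qquad S_n^{[i]}=Y_n^{[i_{n-1}]}\cdots Y_1^{[i_0]}.
\]
Let $\widehat Y$ act on the $q$th tensor power of $r$-space by sending the $i$th factor to the $\gamma(i)$th factor through $Y^{[i]}$. Over $\C$, its products satisfy
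\begin{equation}\label{eq:tensor}
\log\|\widehat S_n\|=\sum_{i=1}^q\log\|S_n^{[i]}\|.
\end{equation}
The same identity holds with $\ell$ in place of $\log\|\cdot\|$ for meromorphic matrices.

For $K\ge1$, let $\omega$ be an independent $\mathrm{Binomial}(K,\frac12)$ time. Take $r^2$ independent copies of $S_\omega^{[i]}$, regard them as vectors of length $r^2$, and let $\Delta_i(K)$ be their determinant.

\begin{lem}\label{lem:reduction}
Let $Y$ be a random element of $\mathrm{GL}(d,\K)$. In a suitable deterministic basis, $Y$ is almost surely block triangular. Moreover, for each diagonal block $Y'$ there are a block system and deterministic matrices $P_1,\dots,P_q$ with the following properties.
\begin{enumerate}[label=\emph{(\alph*)}]
\item $Y'P_i=P_{\gamma(i)}Y^{[i]}$, each $P_i$ has a left inverse, and $(P_1|\cdots|P_q)$ has a right inverse.
\item The Markov chain $i_n$ is irreducible.
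\item $\inf_K\max_i\PP\big(\Delta_i(K)=0\big)=0$.
\end{enumerate}
For a strongly irreducible meromorphic family, one can take a single block with $q=1$ and $Y^{[1]}=Y$.
\end{lem}

\begin{proof}
By Noetherianity, there is a smallest closed subgroup $G$ containing $Y$ almost surely. Let $G^\circ$ be its identity component, and let $W_1$ be a nonzero $G^\circ$-invariant subspace of minimal dimension $r$. It has finitely many $G$-translates $W_1,\dots,W_q$, and $G^\circ$ acts irreducibly on each. Their sum $U$ is $G$-invariant. We take $Y|_U$ as the first block and continue by induction on $\K^d/U$. In the strongly irreducible case, $W_1$ is the whole space.

Let the columns of $P_i$ be a basis of $W_i$. For $g\in G$, write $gP_i=P_{g(i)}g^{[i]}$. This defines the block system and gives (a). The permutations $\gamma$ having positive probability generate a transitive group, by minimality of $G$. Since this group is finite, they also generate it as a semigroup, which gives (b).

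By Burnside's theorem, the matrices $g^{[i]}$ span all $r\times r$ matrices as $g$ ranges over $G^\circ$, and hence as $g$ ranges over any coset of $G^\circ$. Thus $\det(g_1^{[i]},\dots,g_{r^2}^{[i]})$ does not vanish identically on any component of $H=G^{r^2}$. The union $Z$ of the zero sets of these $q$ determinants therefore has $\dim Z<\dim H$.

Consider the walk on $H$ whose steps have independent coordinates, each equally likely to be the identity or a copy of $Y$. A closed subgroup containing the step almost surely contains every factor $G$, so Lemma \ref{lem:escape} applies. At time $K$, the coordinates are independent copies of $S_\omega$. This proves (c).
\end{proof}

Suppose that the triangular form and (a), (b) hold over $\C$, with $Y^{\pm1}$ bounded. Then
\begin{equation}\label{eq:max}
\lambda(Y)=\max\ \frac1q\lambda(\widehat Y),
\end{equation}
where the maximum is over the diagonal blocks. Indeed, the exponent of a block triangular product is the largest exponent of a diagonal block \cite{FKi}. To see this, group the factors into words of a fixed length, expand the off-diagonal block as a sum, and bound its terms by submultiplicativity and the strong law of large numbers. Then let the length tend to infinity.

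For one block, (a) shows that $\|Y_n'\cdots Y_1'\|$ is comparable to $\max_i\|S_n^{[i]}\|$. The chain started from the uniform distribution is stationary and ergodic by (b). Hence Kingman's theorem gives the same almost sure limit of $\frac1n\log\|S_n^{[i]}\|$ for every $i$, and \eqref{eq:max} follows from \eqref{eq:tensor}. For meromorphic families, the same argument with the norm $e^{\ell}$ proves \eqref{eq:max} for $\lambda_{\na}$.

\subsection{Bounding the defect}

The next lemma is a quantitative use of Furstenberg's martingale \cite{Fur}. It requires no gap between exponents.

\begin{lem}\label{lem:defect}
Let $s,K\ge1$, and suppose that a complex block system satisfies
\[
\big\|(Y^{[i]})^{\pm1}\big\|\le e^s\quad\text{and}\quad\PP\big(|\Delta_i(K)|<e^{-s}\big)\le(4q)^{-r^2}
\]
for all $i$. Then $\widehat Y$ has defect at most $Cs$, where $C$ depends only on $q,r,K$.
\end{lem}

\begin{proof}
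Let $f$ be a unit row and $v$ a unit column. The form $F\mapsto fFv$ has norm one for the Hilbert--Schmidt norm, so we can use it as the first of $r^2$ orthonormal coordinates. Suppose that all $r^2$ copies of $S_\omega^{[i]}$ satisfy $|fS_\omega^{[i]}v|\le e^{-s'}\|fS_\omega^{[i]}\|$. Then
\[
|\Delta_i(K)|\le(r^2)!\,e^{Ks-s'}\big(\sqrt r\,e^{Ks}\big)^{r^2-1}.
\]
Choose $s'=C_1s$, with $C_1=C_1(r,K)\ge2$, so that this is less than $e^{-s}$. Independence of the copies gives
\begin{equation}\label{eq:small}
\PP\big(|fS_\omega^{[i]}v|\le e^{-s'}\|fS_\omega^{[i]}\|\big)\le\frac1{4q}.
\end{equation}

By compactness, there are probability measures $\nu_1,\dots,\nu_q$ on the projective space of rows such that $fY^{[i]}$ has law $\nu_i$ when, given the system, $f$ has law $\nu_{\gamma(i)}$. For fixed $i$ and $v$, it follows that
\[
L_n=\nu_{i_n}\big\{f:|fS_n^{[i]}v|\le e^{-s'}\|fS_n^{[i]}\|\big\}
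\]
is a martingale. We have $L_0=\E L_\omega$. Bounding $\nu_{i_\omega}$ by $\sum_j\nu_j$ and using \eqref{eq:small} shows that
\begin{equation}\label{eq:nonconc}
L_0=\nu_i\big\{f:|fv|\le e^{-s'}\|f\|\big\}\le\tfrac14\quad\text{for all $i$ and all unit $v$.}
\end{equation}

Set $G_n=\log\|S_n^{[i]}\|-\log\|S_n^{[i]}v\|$. Apply \eqref{eq:nonconc} to a top left singular vector of $S_n^{[i]}$. We find that $\|fS_n^{[i]}\|>e^{-s'}\|f\|\|S_n^{[i]}\|$ on a set of $\nu_{i_n}$-measure at least $\frac34$. If $G_n\ge2s'$, then every such $f$ is counted in $L_n$, so $L_n\ge\frac34$. By the maximal inequality, the first time $\tau$ at which $G_n\ge2s'$ satisfies $\PP(\tau<\infty)\le\frac13$.

Since $G_{n+1}\le G_n+2s$, we have $G_\tau\le3s'$. Also $G_{\tau+n}\le G_\tau+G'_n$, where $G'$ is the same process restarted from the index $i_\tau$ and the direction of $S_\tau^{[i]}v$. The strong Markov property and induction give
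\[
\PP\Big(\sup_nG_n>3s'j\Big)\le3^{-j},\qquad j\ge0,
\]
uniformly in $i$ and $v$.

For a fixed nonzero matrix $F$, take $v$ to be its top left singular vector. Then $\log\|S_n^{[i]}\|+\log\|F\|-\log\|S_n^{[i]}F\|\le G_n$. By \eqref{eq:tensor}, the variable $J_{k,n}$ of $\widehat Y$ is a sum of $q$ such terms, in which the matrices $F$ and the starting indices are determined by the first $k$ steps. Together with $\|\widehat Y^{\pm1}\|\le e^{qs}$, this proves the lemma.
\end{proof}

\subsection{A Harnack inequality}

A general subharmonic function can lie far below its circle means at individual points. The following lemma limits this for Lyapunov exponents. Its stopping arguments are modeled on the inequalities of Ottaviani and Hoffmann-J{\o}rgensen \cite{HJ}.

\begin{lem}\label{lem:reverse}
Let $Y(z)$ be a random matrix that is holomorphic near the disc $|z-t|\le\rho$ and has defect at most $s$ at every point of that disc. With $\rho'=\rho e^{-20s}$, we have
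\[
\langle\lambda\rangle_\rho-\lambda(t)\le51\big(\langle\lambda\rangle_\rho-\langle\lambda\rangle_{\rho'}\big).
\]
\end{lem}

\begin{proof}
Put $a=\langle\lambda\rangle_\rho-\langle\lambda\rangle_{\rho'}\in[0,2s]$, and fix any integer $n\ge1$ with $na\le2s$. Let $\psi_k(z)=\log\|S_k(z)\|$ and
\[
Z_k=\langle\psi_k\rangle_\rho-\psi_k(t)\ge0.
\]
We have $Z_0=0$ and $Z_{k+1}\le Z_k+2s$. If $Z'_j$ is the same quantity for $Y_{k+j}\cdots Y_{k+1}$, then
\begin{equation}\label{eq:Zsplit}
Z_{k+j}=Z_k+Z'_j-\langle J_{k,j}\rangle_\rho+J_{k,j}(t).
\end{equation}

\smallskip\noindent\textbf{Step 1: a bound in probability.}
Let $\phi$ be a holomorphic function on the open disc whose real part is the Poisson integral of $\psi_n$. The matrix $F=e^{-\phi}S_n$ satisfies $\|F\|\le1$ and $\|F(t)\|=e^{-Z_n}$. By the Schwarz lemma, $\|F(z)\|\le e^{-Z_n}+2e^{-20s}$ when $|z-t|=\rho'$. Taking logarithms and averaging gives
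\[
\min(Z_n,20s)\le\langle\psi_n\rangle_\rho-\langle\psi_n\rangle_{\rho'}+\log3.
\]
By \eqref{eq:additive}, the right side has expectation at most $na+s+\log3\le5s$. Hence $\PP(Z_n\ge20s)\le\frac14$.

\smallskip\noindent\textbf{Step 2: a maximal bound.}
Let $\tau$ be the first $k$ with $Z_k\ge22s$. On $\{\tau=k\le n\}$, identity \eqref{eq:Zsplit} gives $Z_n\ge22s-\langle J_{k,n-k}\rangle_\rho$. Given $\mathcal F_k$, the subtracted term has mean at most $s$, so it is at most $2s$ with probability at least $\frac12$. Step 1 now implies that $\PP(\tau\le n)\le\frac12$.

\smallskip\noindent\textbf{Step 3: a bound in mean.}
Let $M=\max_{k\le n}\E Z_k<\infty$, and fix $k\le n$. On $\{\tau>k\}$ we have $Z_k<22s$. On $\{\tau\le k\}$ we have $Z_\tau\le24s$, so \eqref{eq:Zsplit} gives $\E[Z_k\mid\mathcal F_\tau]\le24s+M+s$. Thus $M\le25s+M/2$, that is, $M\le50s$. Using \eqref{eq:additive} again,
\[
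n\big(\langle\lambda\rangle_\rho-\lambda(t)\big)\le\E Z_n+s\le51s.
\]
If $a>0$, take $n=\lfloor2s/a\rfloor\ge s/a$. If $a=0$, let $n\to\infty$.
\end{proof}

\begin{prop}\label{prop:harnack}
Let $Y(z)$ be a random invertible matrix that is holomorphic on $0<|z|<\rho_0\le1$ and locally bounded by deterministic constants. Suppose that, for some $\alpha\in\mathbb R$, the function $u(z)=\lambda(z)-\alpha\log(1/|z|)$ is bounded above by $\Lambda$, and extend $u$ subharmonically to $0$. Let $0<|t|\le\rho_0^2/4$. If $Y(z)$ has defect at most $\kappa T$ whenever $|z-t|\le|t|/2$, then
\[
\Lambda-u(t)\le(16+2040\kappa)\big(\Lambda-u(0)\big).
\]
\end{prop}

\begin{proof}
Let $\rho=|t|/2$, and let $\mu$ be the Riesz measure of $u$. Formula \eqref{eq:jensen}, centered at $0$, gives
\[
\Lambda-u(0)\ge\mu\{|z|\le2|t|\}\log\frac{\rho_0}{2|t|}\ge\frac T2\,\mu\{|z|\le2|t|\}.
\]
The function $u-\lambda$ is harmonic near $|z-t|\le\rho$. So Lemma \ref{lem:reverse} and \eqref{eq:jensen}, centered at $t$, yield
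\[
\langle u\rangle_\rho-u(t)\le51\cdot20\kappa T\,\mu\{|z|\le2|t|\}\le2040\kappa\big(\Lambda-u(0)\big).
\]
Next, $\Lambda-\langle u\rangle_\rho$ is at most the area mean of $\Lambda-u$ over $|z-t|\le\rho$. Since $\Lambda-u\ge0$, this is at most $16$ times its area mean over $|z|\le2|t|$, and hence at most $16(\Lambda-u(0))$. Adding the two estimates completes the proof.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:cont}}

It is enough to treat $\lambda=\lambda_1$. Indeed, condition \eqref{eq:region} passes to exterior powers after changing $\varepsilon_n$ and $m$, so all the sums $\lambda_1+\dots+\lambda_j$ will converge. Subtraction gives the convergence of each $\lambda_j$ up to and including the first one that equals $-\infty$ at $\bA$. The later ones tend to $-\infty$ by monotonicity in $j$.

Upper semicontinuity gives $\limsup\lambda(\bB_n)\le\lambda(\bA)$, so we may assume that $\lambda(\bA)>-\infty$. We prove the following by induction on $\dim X$: if a sequence satisfying \eqref{eq:region} for some $m$ lies in a closed algebraic set $X$ of tuples, then $\lambda(\bB_n)\to\lambda(\bA)$. The case $\dim X=0$ is trivial. We may assume that $X$ is irreducible, and it suffices to prove convergence along some subsequence of any such sequence.

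\smallskip\noindent\textbf{Step 1: local coordinates.}
The generic point of $X$ is a tuple of invertible matrices over the field $\C(X)$. Apply Lemma \ref{lem:reduction} to the corresponding random matrix over an algebraic closure of $\C(X)$. For each block, choose $K$ such that $\PP(\Delta_i(K)=0)\le(4q)^{-r^2}$ for all $i$.

Only finitely many matrices occur in this construction: the generic tuple, the change of basis, the $P_i$, the values of the $Y^{[i]}$, and the inverses or one-sided inverses required in Lemma \ref{lem:reduction}. Let $\mathcal R$ be the finite set consisting of their nonzero entries and the nonzero values of the $\Delta_i(K)$. It lies in a finite extension $\mathbb L$ of $\C(X)$.

Normalize $X$ in $\mathbb L$ and apply Hironaka's theorem on resolution and principalization \cite{Hir}. We obtain a smooth variety $\widetilde X$ with function field $\mathbb L$, a proper surjective morphism $\varpi:\widetilde X\to X$, and a simple normal crossings divisor $E$ with two properties. First, $E$ contains all zeros and poles of the functions in $\mathcal R$. Second, the ideal of the point $\bA$ pulls back to the ideal of a divisor supported in $E$.

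The closed set $\varpi(E)$ contains $\bA$ and has smaller dimension than $X$. By induction, we may assume that no $\bB_n$ lies in it. We may also take $\varepsilon_n=\|\bB_n-\bA\|>0$, since decreasing $\varepsilon_n$ preserves the second inequality in \eqref{eq:region}. Choose $z_n\in\varpi^{-1}(\bB_n)$. By properness, a subsequence converges to a point above $\bA$.

Take local coordinates $\zeta$ centered at that point in which $E=\{\zeta_1\cdots\zeta_a=0\}$. On a fixed small polydisc, each function in $\mathcal R$ is a unit times a Laurent monomial in $\zeta_1,\dots,\zeta_a$, and
\begin{equation}\label{eq:monomial}
\|\varpi(\zeta)-\bA\|\asymp|\zeta_1|^{\beta_1}\cdots|\zeta_a|^{\beta_a}
\end{equation}
for nonnegative integers $\beta_i$, not all zero. Off $E$, the identities of Lemma \ref{lem:reduction} specialize to complex matrices. Hence \eqref{eq:max} holds there, and Lemma \ref{lem:defect} shows that every $\widehat Y(\zeta)$ has defect at most
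\begin{equation}\label{eq:defectzeta}
C\max_{i\le a}\log\frac1{|\zeta_i|}.
\end{equation}

\smallskip\noindent\textbf{Step 2: a nearby point where the limit is known.}
Put $T_n=\max_{i\le a}\log(1/|\zeta_i(z_n)|)$, which tends to infinity. We claim that, along a subsequence, there are $j\le a$ and $c>0$ such that
\begin{equation}\label{eq:claim}
\log\frac1{|\zeta_j(z_n)|}\ge cT_n\quad\text{and}\quad\lambda(\bB_n')\to\lambda(\bA),
\end{equation}
where $\bB_n'$ is the image under $\varpi$ of the point obtained from $z_n$ by setting $\zeta_j=0$. After passing to a subsequence, one of two cases holds.

\emph{Case 1: $\log(1/\varepsilon_n)/T_n$ is bounded away from zero.} By \eqref{eq:monomial}, some $j$ with $\beta_j>0$ satisfies the first part of \eqref{eq:claim} along a subsequence. For this $j$ we have $\bB_n'=\bA$.

\emph{Case 2: $\log(1/\varepsilon_n)/T_n\to0$.} Take a $j$ that attains the maximum defining $T_n$ along a subsequence. Then $\|\bB_n'-\bB_n\|\le Ce^{-T_n}$, which is smaller than every power of $\varepsilon_n$ for large $n$. Thus $\|\bB_n'-\bA\|\le2\varepsilon_n$ and $\|(\bB_n')^{-1}\|\le2\varepsilon_n^{-m}$. So $\bB_n'$ eventually satisfies \eqref{eq:region} with $2\varepsilon_n$ and $m+1$. It lies in $\varpi(E)$, and the induction hypothesis proves the claim.

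\smallskip\noindent\textbf{Step 3: comparison.}
Fix $\delta>0$ and put $\Lambda=\lambda(\bA)+\delta$. Choose $\rho_0$ so small that $\lambda\circ\varpi\le\Lambda$ on the polydisc of radius $\rho_0$. For large $n$, consider the disc through $z_n$ on which $z=\zeta_j$ ranges over $|z|<\rho_0$ and the other coordinates are fixed. Write $t_n=\zeta_j(z_n)$.

This disc meets $E$ only at $z=0$. The restriction of $\lambda\circ\varpi$ to it is subharmonic, and its value at $0$ is $\lambda(\bB_n')$. For $z\ne0$, it is the maximum of the finitely many functions $\frac1q\lambda(\widehat Y)$ in \eqref{eq:max}. Each of these is at most $\Lambda$ and so extends subharmonically to $0$. Taking upper limits at $0$ shows that one of them, say $u$, has $u(0)=\lambda(\bB_n')$.

By \eqref{eq:defectzeta} and \eqref{eq:claim}, the corresponding $\widehat Y$ has defect at most $\kappa\log(1/|t_n|)$ on $|z-t_n|\le|t_n|/2$, where $\kappa$ depends on neither $n$ nor $\delta$. For large $n$ we also have $|t_n|\le\rho_0^2/4$. Proposition \ref{prop:harnack}, applied to $qu$ with $\alpha=0$, gives
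\[
\Lambda-\lambda(\bB_n)\le\Lambda-u(t_n)\le(16+2040\kappa)\big(\Lambda-\lambda(\bB_n')\big).
\]
The right side tends to $(16+2040\kappa)\delta$. Letting $\delta\to0$ proves that $\liminf\lambda(\bB_n)\ge\lambda(\bA)$ along the subsequence. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

Choose $j_1<j_2<\cdots$ such that $\varphi(\varepsilon)\le\varepsilon^{i^3}$ for $\varepsilon\le3^{-j_i}$. Define $n_1=1$, $Q_j=3^{n_j}$, and $n_{j+1}=2n_j+2$, except that we add $\lceil2^{Q_j}/i^2\rceil$ to $n_{j+1}$ when $j=j_i$. Put
\[
\alpha_j=\frac1{Q_1}+\frac2{Q_2}+\dots+\frac2{Q_j},\qquad\alpha=\lim_{j\to\infty}\alpha_j,\qquad\theta=\frac{\pi\alpha}2.
\]
The integer $Q_j\alpha_j$ is odd and prime to $3$, and $|\alpha-\alpha_j|\le3/Q_{j+1}\le1/(3Q_j^2)$. Therefore
\[
|\cos k\theta|\ge\operatorname{dist}(k\alpha,\mathbb Z)\ge\frac1{2Q_j}\quad\text{for }1\le k<Q_j.
\]
The terms of \eqref{eq:rotation} with $Q_j\le k<Q_{j+1}$ thus sum to $O(2^{-Q_j}n_{j+1})$, which is summable in $j$. So $\bA=(\operatorname{diag}(1,0),R_\theta)$ has a finite exponent.

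For $j=j_i$, let $\varepsilon_i=5/Q_{j+1}\le3^{-j}$, and let $\bB_i=(P,R)$ with $P=\operatorname{diag}(1,\varphi(\varepsilon_i))$ and $R=R_{\pi\alpha_j/2}$. Then $\|\bB_i-\bA\|\le\varepsilon_i$ and $\|\bB_i^{-1}\|=1/\varphi(\varepsilon_i)$. Since $R^{Q_j}$ is a rotation by an odd multiple of $\pi/2$, the word $PR^{Q_j}P$ has norm $\varphi(\varepsilon_i)$. It occurs with frequency $2^{-Q_j-2}$, and keeping every other occurrence leaves disjoint words. Both matrices have norm one, and $\log(1/\varepsilon_i)\ge n_{j+1}/2$. Hence
\[
\lambda(\bB_i)\le2^{-Q_j-3}\log\varphi(\varepsilon_i)\le-2^{-Q_j-4}\,i^3n_{j+1}\le-\frac i{16}.
\]
This tends to $-\infty$. \qed

\subsection{Proof of Theorem \ref{thm:mero}}

Apply Lemma \ref{lem:reduction} over $\K_0$. Replacing $t$ by a power of $t$ does not affect the assertion, so we may assume that the deterministic matrices in that lemma are meromorphic. On a smaller punctured disc, the $Y^{[i]}$ then satisfy a bound of the form \eqref{eq:bounded}. Moreover, \eqref{eq:max} holds for both $\lambda(t)$ and $\lambda_{\na}$. It is therefore enough to prove part i for each $\widehat Y$, because blocks with a smaller value of $\frac1q\lambda_{\na}(\widehat Y)$ do not affect the limit.

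Fix a block. By (c), we can choose $K$ and then $K'$ so that, for every $i$, the probability that $\Delta_i(K)$ vanishes at $0$ to order at least $K'$, or vanishes identically, is less than $(4q)^{-r^2}$. Outside this event, $|\Delta_i(K)(t)|\ge|t|^{K'}$ on a random punctured neighborhood of $0$. Thus
\[
\PP\big(|\Delta_i(K)(t)|<|t|^{K'}\big)\le(4q)^{-r^2}
\]
for all small $t$. Lemma \ref{lem:defect} gives
\begin{equation}\label{eq:defectT}
\widehat Y(t)\text{ has defect at most }CT\text{ for all small }t\ne0.
\end{equation}
For the rest of the proof of part i, all quantities refer to $\widehat Y$.

For fixed $n$, dominated convergence gives $D_n(t)/T\to\E\,\ell(S_n)$. By \eqref{eq:additive} and \eqref{eq:defectT}, every limit point of $\lambda(t)/T$ is within $C/n$ of $\frac1n\E\,\ell(S_n)$. Hence $u=\lambda-\lambda_{\na}T$ is $o(T)$. Applying the maximum principle to $u-\delta T$ and letting $\delta\to0$ shows that $u$ is bounded above near $0$. So $u$ extends subharmonically, with $u(0)=\limsup_{t\to0}u(t)$.

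If $u(0)=-\infty$, we are done. Otherwise, given $\delta>0$, choose $\rho_0$ such that $u\le u(0)+\delta$ on $|z|<\rho_0$. By \eqref{eq:defectT} and Proposition \ref{prop:harnack}, we have $u(t)\ge u(0)-C\delta$ for all small $t$, with $C$ independent of $\delta$. This proves part i.

In part ii, $Y$ extends holomorphically to $0$, so $\lambda$ is subharmonic on the whole disc and $\lambda(0)=\limsup_{t\to0}\lambda(t)$. This settles the case $\lambda(0)=-\infty$. If $\lambda(0)>-\infty$, then $S_n(0)\ne0$ almost surely for every $n$, and so $\lambda_{\na}=0$. By part i, the upper limit is a limit. \qed

\subsection{Proof of Theorem \ref{thm:var}}

By strong irreducibility, \eqref{eq:defectT} holds for $Y$ itself. Write $s=CT$ for this bound, and let $V_n(t)$ be the standard deviation of $n^{-1/2}\log\|S_n(t)\|$.

\smallskip\noindent\textbf{Step 1: the CLT.}
We use a dyadic argument as in \cite{MS}. Split $S_{kn}$ into $k$ words of length $n$, and multiply adjacent words in pairs repeatedly until one word remains. At level $l\ge0$ there are at most $k/2^l$ multiplications. Their defects are independent and have $L^2$ norm at most $s$. Hence the difference between $\log\|S_{kn}\|$ and the sum of the $k$ individual log-norms has standard deviation at most
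\[
s\sum_{l\ge0}\sqrt{k/2^l}\le4s\sqrt k.
\]
Appending fewer than $n$ further factors changes the log-norm by at most $ns$. Letting first $k$ and then $n$ tend to infinity shows that $V_n(t)$ converges to a limit $\sigma(t)$, with
\begin{equation}\label{eq:sd}
|\sigma(t)-V_n(t)|\le\frac{4s}{\sqrt n}.
\end{equation}
The same approximation, the classical CLT for the i.i.d. log-norms, and \eqref{eq:additive} give the asserted CLT.

\smallskip\noindent\textbf{Step 2: products without near cancellation.}
Now assume the rank one hypotheses. Fix $\beta>0$ and let $n=\lfloor\beta T^2\rfloor$. In what follows, constants do not depend on $\beta$, although the required smallness of $t$ may. Put
\[
X_k=\sum_{j=1}^{k-1}\xi_j,\qquad R_k=\log\|S_k(t)\|-X_k,
\]
and call $j$ \emph{bad} if $\xi_j<-T/3$. We claim that
\begin{equation}\label{eq:good}
|R_k|\le CT\quad\text{if $k\le n$ and none of $1,\dots,k-1$ is bad.}
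\end{equation}

Let $y_0$ be a unit vector with $|b_1y_0|\ge\frac12$, and set $y_j=S_j(t)y_0$ and $c_j=b_{j+1}y_j$. The Schwarz lemma gives $Y_j(t)=a_jb_j+O(|t|)$, so $y_j=c_{j-1}a_j+O(|t|\,\|y_{j-1}\|)$. For $1\le j<k$ we have $|b_{j+1}a_j|\ge|t|^{1/3}$. For small $t$, induction on $j$ therefore yields
\[
c_j=c_{j-1}\,b_{j+1}a_j\big(1+O(|t|^{1/3})\big),\qquad\|y_j\|\le4C_0|t|^{-1/3}|c_j|+2|c_j|.
\]
Since $n|t|^{1/3}\to0$, we get $\log|c_{k-1}|=X_k+O(1)$. One more factor changes the log-norm by $O(T)$, so $\log\|y_k\|=X_k+O(T)$. The admissible vectors $y_0$ contain a basis with bounded condition number, and \eqref{eq:good} follows.

\smallskip\noindent\textbf{Step 3: near cancellations.}
Let $\tau$ be the stopping time such that $\tau-1$ is the first bad index. Since $\E\xi_1^2<\infty$, as $t\to0$ we have
\[
n\,\E[\xi_1^2;\,1\text{ is bad}]=o(T^2),\qquad\PP(\tau\le n)\le n\,\PP(1\text{ is bad})=o(1).
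\]
Let $k\le n$. On $\{\tau>k\}$, estimate \eqref{eq:good} applies to $R_k$. On $\{\tau\le k\}$ it applies to $R_{\tau-1}$, and splitting the product at $\tau$ gives
\[
|R_k|\le CT+|\xi_{\tau-1}|+|\xi_\tau|+J_{\tau,k-\tau}+|R'_{k-\tau}|.
\]
Here $R'$ is formed from the factors after time $\tau$. We have $|\xi_j|\le CT$ unless $j$ is bad. So the two terms involving $\xi$ have $L^2$ norm $O(T)$ on this event, as does $J_{\tau,k-\tau}$.

Let $M=\max_{k\le n}\|R_k\|_{L^2}<\infty$. The strong Markov property gives $M\le CT+M\,\PP(\tau\le n)^{1/2}$, so $M\le2CT$ for small $t$. Together with \eqref{eq:sd}, this shows that
\[
\Big|\sigma(t)-\sqrt{\tfrac1n\Var X_n}\Big|\le\frac{C'}{\sqrt\beta}.
\]
The sequence $\xi_j$ is stationary and $1$-dependent, so $\frac1n\Var X_n\to\Var\xi_1+2\Cov(\xi_1,\xi_2)$. Let $t\to0$ and then $\beta\to\infty$. \qed

\section{Examples}\label{sec:examples}

\begin{example}\label{ex:hill}
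\emph{Hill's equation in the unstable regime}\\
Take $h_j=H_j/t$ in \eqref{eq:hill}. Suppose that the pairs $(H_j,x_j)$ are i.i.d. and real, with $|H_j|$ and $|x_j|$ bounded away from $0$ and $\infty$. Then $tM_j$ is a bounded meromorphic family. By Theorem \ref{thm:mero} and Proposition \ref{prop:MP}, the exponent of the matrices $M_j$ satisfies
\[
\lim_{t\to0}\Big(\lambda(t)-\log\frac1{|t|}\Big)=\E\log|H_1|+\E\log\Big|1+\frac{x_2}{x_1}\Big|,
\]
even when the right side is $-\infty$. If $(h_j,x_j)$ takes finitely many values with fixed probabilities, Theorem \ref{thm:cont} allows the values of $h_j$ to grow at different rates. With the values of $x_j$ held fixed, $\lambda-\E\log|h_1|\to\E\eta_1$ whenever the smallest value of $|h_j|$ tends to infinity and the largest is bounded by a fixed power of it.

Return to $h_j=H_j/t$, and suppose that $x_1$ is not constant and $\E\eta_1^2<\infty$. Then $x_1^2$ is not constant, since otherwise $x_2=-x_1$ would have positive probability. The eigenvalue ratio of $M_j$ is not a root of unity in $\K_0$, so any finite invariant set of lines consists of eigenlines. These are spanned by $(\pm x_j(1-t^2/H_j^2)^{1/2},1)$, and no fixed line is almost surely of this form. Hence the family is strongly irreducible.

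Up to a bounded telescoping term, $\xi_j$ equals $\log|H_j|+\eta_j$. When $H_j$ is constant, Theorem \ref{thm:var} therefore gives
\[
\lim_{t\to0}\sigma^2(t)=\Var\eta_1+2\Cov(\eta_1,\eta_2).
\]
Thus the variance found in \cite{MP} is the limit of the variance for the full matrices \eqref{eq:hill}.
\end{example}

\begin{example}\label{ex:anderson}
\emph{Anderson--Bernoulli model at large coupling}\\
Let $v_j$ be i.i.d. Bernoulli variables with mean $p\in(0,1)$, and let
\[
Y_j(t)=\begin{bmatrix}2\cos\theta-v_j/t&-1\\1&0\end{bmatrix},\qquad0<\theta<\pi.
\]
The family $t^{v_j}Y_j(t)$ is bounded. At $t=0$, it equals $\operatorname{diag}(-1,0)$ when $v_j=1$. When $v_j=0$, it is a matrix whose $(k-1)$th power has upper left entry $\sin k\theta/\sin\theta$. Splitting the singular product at the indices with $v_j=1$, as in \cite{DDGK}, and applying Theorem \ref{thm:mero}, we obtain
\[
\lim_{t\to0}\Big(\lambda(t)-p\log\frac1{|t|}\Big)=\sum_{k\ge1}p^2(1-p)^{k-1}\log\Big|\frac{\sin k\theta}{\sin\theta}\Big|
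\]
for every $\theta$, with no arithmetic condition.

If $\theta/\pi$ is irrational, then no product at $t=0$ vanishes, and so $\lambda_{\na}=p$. The series is upper semicontinuous in $\theta$ and equals $-\infty$ whenever $\theta/\pi$ is rational. It therefore equals $-\infty$ on a dense $G_\delta$ set, which contains values with $\theta/\pi$ irrational. Hence the error term of Dujardin and Favre can be unbounded, and the value $-\infty$ must be allowed in Theorem \ref{thm:mero}.
\end{example}

\end{document}
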